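\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\card}[1]{\left|#1\right|}
\newcommand{\bigoh}[1]{\mathcal{O}(#1)}

\title{Locality and Memory Lower Bounds for Online Agreement Clustering of Dynamic Complete Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of a complete signed graph that cuts few positive edges and encloses few negative ones. The Agreement algorithm keeps a positive edge if the neighborhoods of its endpoints differ in less than a $\beta$ fraction, and one endpoint agrees in this sense with at least a $\tau$ fraction of its neighbors. The resulting components are the clusters. For $\tau=\beta$, Shakiba \cite{Sha22} proposed to maintain this clustering exactly in $\bigoh{n+m+d^2}$ time per sign flip, where there are $n$ vertices and $m$ positive edges, and $d$ is the total positive degree of the two flipped endpoints.

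In this paper, we prove unconditional limits on exact maintenance for all fixed rational $\beta,\tau\in(0,1)$. Let $\rho=d$ if $\tau\ge2\beta$, and $\rho=\min\set{n,d^2}$ if $\tau<2\beta$. In the worst case, one flip causes $\Theta(\rho)$ cluster splits and merges. Any randomized algorithm that has read-only access to the graph, retains $s$ bits per vertex between operations, and answers same-cluster queries from this memory needs $\Omega(\rho d/s)$ amortized graph probes per flip, for $s$ from $1$ up to a small constant times $d$. Conversely, $\bigoh{\rho d}$ probes suffice with $\bigoh{\log^3n}$ bits per vertex.

For $\tau=\beta$ and polylogarithmic memory per vertex, the cost of a flip is therefore cubic in $d$ when $d\le\sqrt n$, and is that of rereading the graph when $d\ge\sqrt n$, up to polylogarithmic factors. With $\bigoh{m+n\log n}$ words of memory, $\bigoh{d^2\log^2n}$ amortized time is enough.

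\noindent\textbf{Keywords:} Correlation Clustering, Dynamic Graphs, Lower Bounds, Time--Memory Tradeoffs
\end{abstract}

\section{Introduction}

A clustering method groups objects on the basis of their pairwise similarities. In correlation clustering, introduced by Bansal, Blum, and Chawla \cite{BBC04}, every pair is labeled as similar ($+$) or dissimilar ($-$), and one seeks a partition that contradicts as few labels as possible. The problem is NP-hard. Cohen-Addad et al.\ \cite{CLM21} gave a constant-factor approximation, now called the Agreement algorithm, which only compares the neighborhoods of adjacent vertices and then takes connected components. It was adapted to vertex arrivals in \cite{CLMP22,CLMP24}. Under sign flips, constant-factor approximations can be maintained in polylogarithmic time per update or less \cite{BDP24,CCL25}.

These dynamic algorithms are free to choose which good clustering they hold. Shakiba \cite{Sha22} asked for more: after every operation, the clustering should be exactly the one that the offline Agreement algorithm would return. That paper observes that a flip changes agreement only near the flipped edge. It states a bound of $\bigoh{n+m+d^2}$ time per flip with $\bigoh{d^2}$ working memory in addition to the graph and the clustering, and leaves the improvement of both resources open. A follow-up \cite{Sha23} stores an index of $\bigoh{m}$ words to support varying thresholds. The $m$ term is the cost of reading the entire graph, and it is natural to expect that locality should remove it.

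The lower bounds closest to this question concern other problems. Braverman et al.\ \cite{BDF26} show that maintaining a strict sparse-dense decomposition under vertex updates takes $\Omega(\sqrt n)$ amortized time. Garg, He, and Papakonstantinou \cite{GHP26} prove query lower bounds for static, approximate correlation clustering under memory constraints. Aryanfard et al.\ \cite{AHK26} study dynamic algorithms that have $B$ bits of memory and make $T$ probes to the graph per update, and prove $BT=\Omega(n^2)$ for $s$--$t$ connectivity when $B$ is at most a small constant times $n$. We use a variant of their model. Chakraborty, Kamma, and Larsen \cite{CKL18} prove $BT=\Omega(n^3)$, for $n\le B\le n^2/4$, for multiplying a read-only Boolean matrix by a query vector. We borrow their idea of hiding one random position in each block of the input. A query in their problem is a whole vector, whereas we must expose up to $d^2$ hidden bits by flipping a single edge.

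\subsection{Our Contribution}

We treat the agreement threshold $\beta$ and the heaviness threshold $\tau$ separately. The definitions of \cite{Sha22} are the case $\tau=\beta=\varepsilon$. The thresholds for which \cite{CLM21} proves its approximation guarantee satisfy $\tau>2\beta$. Call the flip of $\set{u,v}$ a \emph{$d$-flip} if the positive degrees of $u$ and $v$ sum to at most $d$, both before and after it. Put
\[
\rho=\begin{cases} d & \text{if } \tau\ge 2\beta,\\ \min\set{n,d^2} & \text{if } \tau<2\beta.\end{cases}
\]
The following theorem collects our results on flips. The model is specified in Section~\ref{sec:method}.

\begin{thm}\label{thm:main}
Fix rational $\beta,\tau\in(0,1)$. There is $c_0>0$ such that the following hold for all integers $1/c_0\le d\le n$, for the problem of maintaining the exact Agreement clustering with read-only access to the graph.
\begin{enumerate}
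\item The worst-case number of cluster splits and merges caused by a $d$-flip is $\Theta(\rho)$.
\item Let $1\le s\le c_0d$. Suppose that an algorithm retains $sn$ bits between operations and answers each same-cluster query correctly with probability at least $2/3$. Then its amortized expected numbers of probes, $t_f$ per $d$-flip and $t_q$ per query, satisfy
\[ t_f+\rho\, t_q=\Omega(\rho d/s), \]
already on graphs with $m=\Theta(nd)$ positive edges.
\item A randomized algorithm retaining $\bigoh{n\log^3n}$ bits makes $\bigoh{\rho d}$ probes per $d$-flip and none per query. It takes $\bigoh{d^3+d^2\log^4n}$ time per $d$-flip, and is correct with high probability on every fixed sequence of polynomial length.
\item A deterministic algorithm retaining $\bigoh{m+n\log n}$ words takes $\bigoh{d^2\log^2n}$ amortized time per $d$-flip, reports the splits and merges, and answers queries in $\bigoh{\log n}$ time.
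\end{enumerate}
\end{thm}

We know of no earlier unconditional time--memory tradeoff for this problem. For the parameters of \cite{Sha22}, with any fixed rational $\varepsilon\in(0,1)$, our results account for each term of $\bigoh{n+m+d^2}$:
\begin{itemize}
\item \emph{The $m$ term depends on the memory.} Take $d=\Theta(\sqrt n)$ and allow $\bigoh{n+d^2}$ words, enough for the clustering and the working memory of \cite{Sha22}. An algorithm that keeps the clustering then needs $\Omega(m/\log n)$ probes per flip on graphs with $m=\Theta(n^{3/2})$, although $n+d^2=\bigoh{n}$. If information may be stored for every edge, part 4 removes the term.
\item \emph{The $d^2$ term is necessary} for $d\le\sqrt n$, with any amount of memory, if splits and merges are reported.
\item \emph{The $n$ term is necessary} if every vertex carries an explicit cluster label, even for constant $d$ (Corollary~\ref{cor:labels}). Otherwise part 4 removes it too.
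\end{itemize}
Our instances also contradict the pruning rule in Lemma 4 of \cite{Sha22}; see Corollary~\ref{cor:labels}. On the other hand, that paper's simulation of vertex operations by flips turns out to be optimal in probes, up to polylogarithmic factors, for the memory of part 3 and probe-free queries (Theorem~\ref{thm:vertex}).

\section{Preliminaries}

We identify a complete signed graph with its graph $G$ of positive edges. We write $N(x)$ for the set of neighbors of $x$ and $\deg x=\card{N(x)}$, adding the graph as a subscript when needed. As in \cite{Sha22}, $x\notin N(x)$; in \cite{CLM21} each vertex also has a loop. We put $[k]=\set{1,\ldots,k}$, a word has $\bigoh{\log n}$ bits, and hidden constants depend only on $\beta$ and $\tau$.

\begin{defn}[Agreement \cite{CLM21}]
Two vertices $x,w$ \emph{agree} if they are adjacent and
\[ \card{N(x)\triangle N(w)}<\beta\max\set{\deg x,\deg w}. \]
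The set of vertices that agree with $w$ is $A(w)$.
\end{defn}

\begin{defn}[Agreement clustering \cite{CLM21,Sha22}]
A vertex $w$ is \emph{heavy} if $\card{A(w)}\ge\tau\deg w$, and \emph{light} otherwise. The \emph{sparsified graph} $\widetilde G$ consists of the edges whose endpoints agree and are not both light. Its connected components form the \emph{Agreement clustering}.
\end{defn}

If $x$ and $w$ agree, then
\begin{align}
(1-\beta)\deg x&<\deg w,\label{eq:ratio}\\
\card{N(w)\setminus N(x)}+(1-\beta)\card{N(x)\setminus N(w)}&<\beta\deg w.\label{eq:oneside}
\end{align}
The first holds because the symmetric difference is at least the difference of the degrees. The second holds because the larger degree is at most $\deg w+\card{N(x)\setminus N(w)}$.

A \emph{split} replaces a cluster by two nonempty parts, and a \emph{merge} does the reverse. The \emph{recourse} of an operation is the least number of splits and merges that turn the old clustering into the new one.

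Our upper bounds use two structures for connectivity under edge insertions and deletions. Both answer queries in $\bigoh{\log n}$ time. The structure of \cite{HdLT01} is deterministic, uses $\bigoh{m+n\log n}$ words, and has amortized update time $\bigoh{\log^2n}$ starting from the empty graph. That of \cite[Theorem 3.1]{GKKT15} uses $\bigoh{n\log^2n}$ words without storing the edges, has worst-case update time $\bigoh{\log^4n}$, and is correct with high probability on every fixed sequence of polynomial length.

\section{Proposed Method}\label{sec:method}

\paragraph{The Online Setting.} An initial graph on the vertex set $[n]$ is preprocessed, and operations then arrive one at a time. A flip changes the sign of a given pair. A query asks whether two given vertices are in the same cluster of the current Agreement clustering. The environment stores the current graph, and the algorithm cannot write to it. A \emph{probe} returns the sign of a pair, the degree of a vertex, or the $j$-th smallest neighbor of a vertex.

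\paragraph{High-level Description of the Argument.} There are three steps, with all proofs in the Appendix.
\begin{enumerate}
\item A flip at $u$ can change the heaviness of $d$ neighbors of $u$, each of which controls about $d$ edges. We show that these edges reach only $\bigoh{d}$ vertices when $\tau\ge2\beta$.
\item When $\tau<2\beta$, a heavy vertex can agree with two disjoint cliques at once. We use this to connect one flip to $\Omega(d)$ different cliques.
\item Each clique has $\Omega(d)$ data vertices attached to it. Whether a data vertex joins the cluster depends on a bit that takes $\Omega(d/s)$ probes to find. A short sequence of flips exposes more such bits than the memory can hold.
\end{enumerate}

\paragraph{Time Complexity.} A probe takes one step. The lower bounds count only probes, so they allow unlimited computation and preprocessing. The running times in the upper bounds are for a word RAM.

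\paragraph{Space Complexity.} We count the bits retained from one operation to the next, including any flags kept for edges. Scratch space within an operation is free. In the lower bounds, the algorithm also has free access to an infinite random string and to the index of the current operation.

\paragraph{Baseline Algorithm.} Recomputing the clustering after each flip makes $\bigoh{n+m}$ probes and retains $\bigoh{\log n}$ bits per vertex. By Theorem~\ref{thm:main}, for $\tau<2\beta$ and $d\ge\sqrt n$, no algorithm that keeps the clustering within this memory saves more than an $\bigoh{\log n}$ factor in probes on our instances.

\paragraph{Analysis.} Part 1 of Theorem~\ref{thm:main} is Theorem~\ref{thm:recourse}, part 2 is Theorem~\ref{thm:lower}, and parts 3 and 4 are Theorem~\ref{thm:upper}. In these statements $1/c_0\le d\le n$.

\subsection{Edge Sign Flip}

\begin{thm}\label{thm:recourse}
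The maximum recourse of a $d$-flip on $n$ vertices is $\Theta(\rho)$.
\end{thm}

\subsubsection{The Reach of a Flip}

Define the \emph{reach} of a vertex $u$ as
\[ R(u)=\bigcup\set{A(w): w\in A(u)\text{ is heavy}}. \]
The first two parts of the next lemma are essentially the locality observation of \cite{Sha22}.

\begin{lem}\label{lem:local}
Let a $d$-flip of $\set{u,v}$ turn $G$ into $H$. Let $W$ be the set of vertices outside $\set{u,v}$ that are heavy in exactly one of the two graphs.
\begin{enumerate}
\item For $w\notin\set{u,v}$, we have $A_G(w)\triangle A_H(w)\subseteq\set{u,v}$.
\item Each $w\in W$ agrees with $u$ or $v$ in the graph in which it is heavy. Hence $\card W\le d$ and $\deg w<d/(1-\beta)$.
\item Every edge in exactly one of $\widetilde G,\widetilde H$ has an endpoint in $W\cup\set{u,v}$, and has both endpoints in
\[ T=\set{u,v}\cup\bigcup_{F\in\set{G,H}}\ \bigcup_{z\in\set{u,v}}\bigl(A_F(z)\cup R_F(z)\bigr). \]
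\end{enumerate}
\end{lem}

For $\beta$ small and $\tau$ close to $1$, whole clusters have size proportional to their degrees \cite[proof of Lemma 3.4]{CLM21}. The next lemma bounds the reach all the way to the line $\tau=2\beta$, including the line itself. Its constant is absolute, so the change in behavior at this line is a jump.

\begin{lem}\label{lem:reach}
If $\tau\ge2\beta$, then $\card{R(u)}\le101\deg u$ for every vertex $u$ of every graph.
\end{lem}

\subsubsection{The Hard Instances}\label{sec:instances}

\paragraph{Parameters.} Let $\mu=2$ if $\tau<2\beta$, and $\mu=1$ otherwise. Set
\[ \alpha=\tau(1-1/\mu),\qquad \gamma=\beta-\alpha>0,\qquad \delta=\min\set{\tau\gamma,\,1-\tau}/30. \]
Let $D$ be an integer that is sufficiently large in terms of $\beta,\tau$, and let $\theta=\lceil\tau D\rceil$. Choose $b\in\set{\lfloor\delta D\rfloor-1,\lfloor\delta D\rfloor}$ so that $\theta-1-b$ is even, and put $a=(\theta-1-b)/\mu$. Then $a\ge\tau D/4$ and $b\ge\delta D/2$. For a number of colors $k\in[b]$, put $L=2\lfloor b/k\rfloor$, so that $b\le kL\le2b$.

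\begin{defn}[Pattern]
A \emph{pattern} consists of nonempty sets of \emph{cliques}, \emph{switches} and \emph{gates}. Every switch has a home clique. Every gate $w$ has a switch, a color $c(w)\in[k]$, and a data clique $K(w)$. We write $P(w)$ for the home clique of its switch, and say that $w$ \emph{uses} $K(w)$ and $P(w)$. These two cliques must be distinct if $\mu=2$ and equal if $\mu=1$. Every switch must have at least one gate, and every clique must be used by at most $2b$ gates.
\end{defn}

For every clique $C$, every $i\in[b]$ and every $c\in[k]$, fix a \emph{hidden position} $\pi(C,i,c)\in[L]$.

\paragraph{Vertices.} Each switch and each gate is one vertex. Each clique $C$ is a separate set of $a$ vertices, and comes with $2b$ further \emph{data vertices} $x(C,i,j)$, for $i\in[b]$ and $j\in\set{0,1}$. Clique vertices, data vertices and switches are called \emph{members}. There are also $2kL$ \emph{sensors} $\sigma(c,\ell,z)$, for $c\in[k]$, $\ell\in[L]$ and $z\in\set{0,1}$; a set $J$ of $D-\theta-b-L>0$ \emph{hubs}; a \emph{pool} of $\lceil2D/(1-\beta)\rceil$ vertices; and a \emph{ballast} of $\lceil3D/(1-\beta)^2\rceil$ vertices. Finally, every switch is assigned an additional vertex, its \emph{lever}. Levers are private, except in Section~\ref{sec:vertex}, where several switches share one.

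\paragraph{Positive Edges.}
\begin{enumerate}
\item Each clique $C$ is complete. Its data vertices, and the switches with home $C$, are adjacent to all of $C$.
\item A gate $w$ is adjacent to all of $K(w)\cup P(w)$, to the data vertices of $K(w)$, to its switch, and to $\sigma(c(w),\ell,1)$ for all $\ell$.
\item For all $c$ and $\ell$, the vertex $x(C,i,j)$ is adjacent to the sensor $\sigma(c,\ell,z)$ with
\[ z\equiv\ell+j+\mathbf 1[\pi(C,i,c)=\ell]\pmod 2. \]
\item Every hub is adjacent to all members and gates. Every ballast vertex is adjacent to all hubs, sensors and pool vertices.
\item A member $y$ is adjacent to the first $p(y)$ pool vertices, where $p(y)$ is defined below.
\item A switch is \emph{off} if it is adjacent to its lever, and \emph{on} otherwise. Only these edges will change.
\end{enumerate}

\paragraph{Padding.} Let $\deg_0y$ be the degree of a member $y$ under rules 1--4. It does not depend on $\pi$. Put $t=a+\card J$, $p_0=\lfloor\gamma D/2\rfloor$, and
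\[ \psi_y(p,\kappa)=\deg_0y+p+D-2\kappa-\beta\max\set{D,\ \deg_0y+p}. \]
For a clique vertex, let $p(y)=p_0$. For any other member, let $p(y)$ be the largest integer $p$ with $\psi_y(p,\kappa_y)<0$, where $\kappa_y=t$ for a switch and $\kappa_y=t+L/2+1$ for a data vertex. This places switches and data vertices at the boundary of agreement with their gates.

\begin{prop}\label{prop:instance}
The padding is nonnegative and fits in the pool. For every pattern, all hidden positions and all states of the switches, the following hold, whether or not levers are shared.
\begin{enumerate}
\item The set $A(w)$ of a gate $w$ consists of $K(w)\cup P(w)$, the vertices $x(K(w),i,j)$ with $\pi(K(w),i,c(w))+j$ even, and the switch of $w$ if it is on.
\item The sparsified graph consists exactly of the edges from $w$ to $A(w)$, over all gates $w$ whose switch is on.
\item There is a constant $C_0\ge1$ such that a pattern with $q$ cliques gives at most $C_0qD/2$ vertices and $\Theta(qD^2)$ edges, and every switch has degree at most $C_0D-1$.
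\item For a suitable numbering of the vertices, and given the states of the switches, the result of each probe is determined by at most one question of the form ``is $\pi(C,i,c)=\ell$?''.
\end{enumerate}
\end{prop}

\paragraph{The Grid Pattern.} Given $n$ and $d$, set
\[
D=\lfloor d/C_0\rfloor,\qquad
r=\begin{cases}1&\text{if }\mu=1,\\ \min\set{b,\lfloor n/(C_0D)\rfloor}&\text{if }\mu=2,\end{cases}
\qquad g=\lfloor n/(C_0rD)\rfloor\ge1.
\]
A \emph{grid} has cliques $K_1,\ldots,K_r$ and $P_1,\ldots,P_r$, all distinct if $\mu=2$, and with $P_1=K_1$ if $\mu=1$. It has switches $u_1,\ldots,u_k$, where $u_c$ has home $P_{1+(c\bmod r)}$. For $c\in[k]$ and $j\in[r]$, it has a gate $w_{c,j}$ with switch $u_c$, color $c$ and data clique $K_j$. Each clique is used by at most $r\lceil k/r\rceil\le2b$ gates. The \emph{grid pattern} consists of $g$ disjoint grids. Its graph has at most $n$ vertices, and we add isolated vertices to reach $n$. The choices above give
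\begin{equation}\label{eq:sizes}
grD\ge n/(2C_0),\qquad m=\Theta(nd),\qquad rb=\Theta(\rho).
\end{equation}

\begin{coro}\label{cor:labels}
Let $\tau<2\beta$.
\begin{enumerate}
\item A $d$-flip of $\set{u,v}$ can destroy $\Omega(\min\set{n,d^2})$ clusters that are disjoint from $N(u)\cup N(v)\cup\set{u,v}$.
\item For all large $n$, an $\bigoh{1}$-flip can separate a cluster into two clusters of size $\Omega(n)$. Repeating this flip changes $\Omega(n)$ explicit cluster labels each time.
\end{enumerate}
\end{coro}

Lemma 4 of \cite{Sha22} asserts that the clusters in part 1 survive the flip, and the maintenance procedure there copies them unchanged. That procedure is therefore incorrect as written. Its time bound is still attainable, by storing an agreement flag for every edge and recomputing all components.

\subsection{Maintaining Clusters under Edge Sign Flips}

The lower bound rests on a direct product statement: advice that is short compared with the number of hidden positions is of little help in finding their parities. The method is standard. Enumerating the memory contents goes back to Borodin and Cook \cite{BC82}, and product and martingale arguments for decision trees appear in \cite{NRS99,Dru12}. We prove the form we need.

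\begin{lem}\label{lem:product}
Let $L\ge2$ be even and let $\pi$ be uniform in $[L]^M$. Consider at most $2^S$ finite decision trees, each of which asks questions ``is $\pi_i=\ell$?'' and then guesses the parities of $\pi_1,\ldots,\pi_M$. Select one tree as an arbitrary function of $\pi$. If it asks $Q$ questions and makes $Z$ wrong guesses on $\pi$, then
\[ \mathbb E[Z]+\frac3L\,\mathbb E[Q]\ \ge\ M\log_2\frac43-S. \]
\end{lem}

A \emph{round} on the grid pattern starts and ends with all switches off. For each grid and each $c\in[k]$ in turn, it does the following.
\begin{enumerate}
\item Turn $u_c$ on by one flip.
\item For all $j\in[r]$ and $i\in[b]$, ask whether $w_{c,j}$ and $x(K_j,i,0)$ are in the same cluster.
\item Turn $u_c$ off by one flip.
\end{enumerate}

\begin{thm}\label{thm:lower}
Let $1\le s\le c_0d$. For a suitable $k=\Theta(s)$ and random hidden positions, consider any positive number of consecutive rounds. If an algorithm retains $sn$ bits and answers each query correctly with probability at least $2/3$, then its expected average numbers of probes per flip and per query satisfy $t_f+\rho t_q=\Omega(\rho d/s)$.
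\end{thm}

\paragraph{Maintenance Algorithm.} We keep $\deg x$ and $\card{A(x)}$ for every vertex $x$, together with a connectivity structure for the sparsified graph. In the notation of Lemma~\ref{lem:local}, a flip is processed as follows.
\begin{enumerate}
\item Compute $A_F(z)$ for $F\in\set{G,H}$ and $z\in\set{u,v}$. Update the stored numbers and determine $W$.
\item Find $A_G(w)$ and $A_H(w)$ for every $w\in W$.
\item Insert or delete those edges at $W\cup\set{u,v}$ that enter or leave the sparsified graph.
\end{enumerate}
The cost depends on whether the sets in step 2 are stored or recomputed.

\begin{thm}\label{thm:upper}
The maintenance algorithm has a deterministic implementation that stores the sets $A(x)$ and meets part 4 of Theorem~\ref{thm:main}, and a randomized implementation that does not store them and meets part 3. Preprocessing consists of one offline computation and the insertion of the initial sparsified edges. The amortized bound charges $\bigoh{\log^2n}$ to the preprocessing for each such edge.
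\end{thm}

\subsection{Adding and Removing Vertices}\label{sec:vertex}

A \emph{$d$-vertex operation} adds or removes a vertex together with its listed positive edges, where the vertex and all its neighbors have degree at most $d$ while it is present. Vertex names come from $[n]$, and an absent vertex is treated as isolated. In \cite{Sha22} such an operation is carried out one flip at a time. One might hope to save probes by treating the edges together, but in the worst case the full factor $d$ is needed, until the whole graph is read.

\begin{thm}\label{thm:vertex}
Let $1/c_0\le d\le n$, $1\le s\le c_0d$ and $\rho'=\min\set{n,d\rho}$. The maximum recourse of a $d$-vertex operation is $\Theta(\rho')$. An algorithm as in Theorem~\ref{thm:lower} that makes $t_v$ amortized expected probes per $d$-vertex operation satisfies $t_v+\rho't_q=\Omega(\rho'd/s)$. Simulating the operation by flips in the randomized algorithm of Theorem~\ref{thm:upper} takes $\bigoh{\rho'd}$ probes.
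\end{thm}

\section{Conclusion and Future Research Directions}

The worst-case recourse of the Agreement clustering under a flip jumps from $\Theta(d)$ to $\Theta(\min\set{n,d^2})$ when $\tau$ falls below $2\beta$. With $\Theta(\log^3n)$ bits per vertex and probe-free queries, the optimal number of probes per flip is $d$ times the recourse, up to polylogarithmic factors. For the parameters of \cite{Sha22}, removing the $m$ term while keeping time near $d^2$ therefore requires memory close to the number of edges on our instances with $d\le\sqrt n$, unless the work is moved to the queries.

Two questions remain. For $s$ polynomially between $1$ and $d$, we have no algorithm matching $\Omega(\rho d/s)$. Also, the tradeoff says nothing about flips once a query may make a large constant times $d/s$ probes, and it would be interesting to find the unconditional complexity in that range.

\appendix
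\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(1) Only the neighborhoods of $u$ and $v$ change.

(2) The degree of $w$ is the same in both graphs, so $A(w)$ is larger in the graph in which $w$ is heavy. By (1), it contains $u$ or $v$ there. The bounds follow from the definition of a $d$-flip and \eqref{eq:ratio}.

(3) If the edge lies in $\widetilde F$ and has an endpoint $z\in\set{u,v}$, its other endpoint is in $A_F(z)$. Otherwise its endpoints agree in both graphs, so one of them, say $w$, lies in $W$. By (2), there are $F$ and $z$ such that $w$ is heavy in $F$ and $w\in A_F(z)$. The other endpoint is in $A_F(w)\subseteq R_F(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Write $\Delta=\deg u$, $R=R(u)$ and $N_R(y)=N(y)\cap R$. We may assume $\Delta\ge1$. Since $\beta<1/2$, applying \eqref{eq:ratio} twice shows that every vertex of $R$ has degree at most $4\Delta$.

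\emph{A local inequality.} Let $w\in A(u)$ be heavy and let $x,y\in A(w)$. Adding \eqref{eq:oneside} for $x$ and for $y$, and using $\card{A(w)}\ge2\beta\deg w$, gives
\[ \card{N(w)\setminus N(x)}+\card{N(w)\setminus N(y)}+\tfrac12\card{N(y)\setminus N(w)}-\card{A(w)}<0. \]
Consider the contribution of a single vertex $v$ to the left side.
\begin{itemize}
\item If $v\in A(w)\cap N(y)$, it is $-\mathbf 1[v\in N(x)]$.
\item If $v\in A(w)\setminus N(y)$, it is $\mathbf 1[v\notin N(x)]$.
\item If $v\in N_R(y)\setminus A(w)$, it is $\mathbf 1[v\notin N(x)]$ when $v\in N(w)$ and $\frac12$ otherwise. In both cases it is at least $\frac12-\mathbf 1[v\in N(x)]$.
\item For any other $v$, it is nonnegative.
\end{itemize}
Since $A(w)\subseteq R$, we obtain
\begin{equation}\label{eq:key}
\tfrac12\card{N_R(y)\setminus A(w)}+\card{A(w)\setminus(N(y)\cup N(x))}<\card{N_R(y)\cap N(x)}.
\end{equation}

\emph{Averaging at $u$.} Let $P=N_R(u)$, $X=R\setminus P$ and $M=\card X$. As $\card P\le\Delta$, it suffices to refute $M\ge100\Delta$, so assume this. For each $x\in X$, fix a heavy $w_x\in A(u)$ with $x\in A(w_x)$. For $v\in R$, put
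\[ e(v)=\card{N(v)\cap X}\le4\Delta,\qquad h(v)=\card{\set{x\in X: v\in A(w_x)}}, \]
and let $E=\sum_{v\in P}e(v)$. Summing \eqref{eq:key} over $x\in X$, with $w=w_x$ and $y=u$, yields
\begin{equation}\label{eq:avg}
\tfrac12\sum_{v\in P}(M-h(v))+\sum_{v\in X}\max\set{0,\,h(v)-e(v)}<E.
\end{equation}
In particular, $E>0$.

By \eqref{eq:avg}, fewer than $E/(8\Delta)$ vertices $v\in P$ have $h(v)<M-16\Delta$. Together they contribute less than $E/2$ to $E$. Hence some $y\in P$ satisfies
\[ h(y)\ge M-16\Delta\qquad\text{and}\qquad e(y)\ge E/(2\Delta)>0. \]
Call $v\in X$ \emph{popular} if $h(v)>M/2$. A popular vertex has $h(v)-e(v)>M/4$. By \eqref{eq:avg}, the number of popular vertices is less than $4E/M\le8\Delta e(y)/M\le0.08\,e(y)$.

\emph{Averaging at $y$.} Now sum \eqref{eq:key} for this $y$, with $w=w_x$, over the $h(y)$ vertices $x\in X$ for which $y\in A(w_x)$. Because $N_R(y)\subseteq P\cup(N(y)\cap X)$, the right sides add up to at most
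\[ \sum_{v\in N_R(y)}e(v)\le E+4\Delta e(y)\le6\Delta e(y). \]
At least $0.92\,e(y)$ vertices of $N(y)\cap X$ are not popular. Each lies outside $A(w_x)$ for at least $h(y)-M/2\ge34\Delta$ of the chosen $x$. So the left sides add up to at least $\frac12\cdot0.92\cdot34\,\Delta e(y)>6\Delta e(y)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
\emph{Degrees.} Every gate has degree $\mu a+2b+1+L+\card J=D$. We have $a\le\tau D/\mu$, so $(\mu-1)a\le\alpha D$. Since $t=D-(\mu-1)a-2b-1-L$, this gives
\[ (1-\alpha)D-5b\le t\le D. \]
A clique has $2b$ data vertices, is used by at most $2b$ gates, and hence is the home of at most $2b$ switches. A data vertex has $kL\le2b$ sensor neighbors. Thus every member satisfies
\[ t-1\le\deg_0y\le t+6b\le2D. \]
The choice of $\delta$ gives $13b<\tau\gamma D/2$.

\emph{Padding.} Suppose that a member $y$ has degree $\deg_0y+p$ and has $\kappa$ common neighbors with an adjacent gate. By definition, they agree if and only if $\psi_y(p,\kappa)<0$. Raising $p$ by one raises $\psi_y$ by an amount between $1-\beta$ and $1$. For every $\kappa\ge t-1$,
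\begin{equation}\label{eq:pzero}
\psi_y(p_0,\kappa)\le D-t+6b+2+p_0-\beta D\le\alpha D+13b+\gamma D/2-\beta D<0.
\end{equation}
So $p(y)$ is well defined and at least $p_0$. For a switch or a data vertex, $\kappa_y\le\min\set{D,\deg_0y}$, so $\psi_y(p(y),\kappa_y)<0$ implies $p(y)<\beta(2D+p(y))$. Therefore $p(y)<2\beta D/(1-\beta)$, and the same bound holds for $p_0$. The padding fits in the pool, and all members and gates have degree at most $3D/(1-\beta)$.

\emph{Only members and gates can agree.} Hubs, sensors and pool vertices have degree at least $3D/(1-\beta)^2$. By \eqref{eq:ratio}, they agree with no member or gate. They are pairwise nonadjacent, and so are the switches. Hence an edge at a ballast vertex or at a lever lies in no triangle. The endpoints of such an edge have disjoint neighborhoods and do not agree.

(1) Let $w$ be a gate. A vertex of $K(w)\cup P(w)$ shares with $w$ the hubs and the rest of its own clique, that is, at least $t-1$ neighbors. It agrees with $w$ by \eqref{eq:pzero}.

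The common neighbors of $w$ and its switch $u$ are exactly the $t$ vertices of $P(w)\cup J$. If $u$ is on, they agree because $\psi_u(p(u),t)<0$. If $u$ is off, it has one more neighbor, and they do not agree because $\psi_u(p(u)+1,t)\ge0$.

Let $x=x(K(w),i,j)$. Its common neighbors with $w$ are $K(w)\cup J$ and some of the sensors $\sigma(c(w),\ell,1)$. Without the indicator in rule 3 there would be $L/2$ such sensors. The indicator adds one if $\pi(K(w),i,c(w))+j$ is even, and removes one otherwise. In the first case there are $\kappa_x$ common neighbors, and the two vertices agree. In the second they do not, because
\[ \psi_x(p(x),\kappa_x-2)=\psi_x(p(x),\kappa_x)+4>\psi_x(p(x)+1,\kappa_x)\ge0. \]

(2) By (1), $\card{A(w)}=\mu a+b=\theta-1$ when the switch of $w$ is off, and $\card{A(w)}=\theta$ when it is on. So a gate is heavy exactly when its switch is on. It remains to check that every member $y$ is light. We have $\card{A(y)}\le\deg_0y-\card J\le a+6b$ and $a\le(\tau-\alpha)D\le\tau(1-\alpha)D$. Consequently,
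\[ \tau\deg y\ge\tau(t-1+p_0)\ge\tau(1-\alpha)D+\tau\gamma D/2-7b>a+6b\ge\card{A(y)}. \]

(3) There are $\Theta(qD)$ members and gates, each of degree $\Theta(D)$, and at most $2bq$ levers. There are $\bigoh{D}$ other vertices, and they span all remaining edges.

(4) Give consecutive numbers to $\sigma(c,\ell,0)$ and $\sigma(c,\ell,1)$, and likewise to $x(C,i,0)$ and $x(C,i,1)$. Between these two pairs, rule 3 places one of the two perfect matchings, according to whether $\pi(C,i,c)=\ell$. No other edge depends on $\pi$. Thus all degrees are independent of $\pi$, and so is the place that each pair occupies in a sorted adjacency list. Each list entry, and the sign of each pair of vertices, depends on at most one matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recourse}]
Let $\Gamma$ be the graph of edges common to $\widetilde G$ and $\widetilde H$. By Lemma~\ref{lem:local}, each sparsified graph is obtained from $\Gamma$ by adding edges inside $T$. Its components therefore arise from those of $\Gamma$ by fewer than $\card T$ merges, and the recourse is less than $2\card T$. By \eqref{eq:ratio}, $\card T=\bigoh{\min\set{n,d^2}}$. If $\tau\ge2\beta$, Lemma~\ref{lem:reach} gives $\card T=\bigoh{d}$.

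For the lower bound, take the grid pattern with $k=1$ and all switches off. By Proposition~\ref{prop:instance}, all clusters are singletons. Turning on one switch is a $d$-flip, and it joins the cliques $K_1,\ldots,K_r$ of its grid into one cluster with the switch. The number of clusters drops by at least $ra=\Omega(\rho)$, while a split or a merge changes it by one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
(1) Use the flip from the previous proof. Since $\mu=2$, none of the $ra$ vertices of $K_1,\ldots,K_r$ is adjacent to the switch or its lever. Each was a singleton cluster before the flip.

(2) Fix a sufficiently large constant $D$, and let $k=1$ and $q=\lfloor n/(C_0D)\rfloor$. Take cliques $K_1,\ldots,K_q$ and gates $w_1,\ldots,w_{q-1}$, each with its own switch, where $K(w_i)=K_i$ and $P(w_i)=K_{i+1}$. Add isolated vertices to reach $n$. With all switches on, the cliques lie in one cluster. Turning off the switch of $w_{\lfloor q/2\rfloor}$ separates them into two clusters, each with at least $a\lfloor q/2\rfloor$ vertices (and releases $\bigoh{1}$ singletons). In either direction of this flip, all vertices of one of the two clusters must change their label.
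\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
First fix one tree. Conditioned on reaching a node, the $\pi_i$ are independent, and each is uniform on a set $V_i\subseteq[L]$. Define
\[ \varphi_i=\min\set{1,\frac{L}{2\card{V_i}}},\qquad \Phi=\prod_{i=1}^M\frac{1+\varphi_i}2. \]
At the root, $\Phi=(3/4)^M$. At a leaf, the $i$-th guess is right with conditional probability at most $\varphi_i$, so the conditional expectation of $2^{-Z}$ is at most $\Phi$.

A question about $\pi_i$ changes only $\varphi_i$. If $\varphi_i=1$, or if the answer is already determined, $\varphi_i$ cannot increase. Otherwise let $v=\card{V_i}\ge2$. The expected new value is at most
\[ \frac1v+\frac{v-1}v\cdot\frac{L}{2(v-1)}=\Bigl(1+\frac2L\Bigr)\varphi_i. \]
So each question multiplies $\Phi$ by at most $1+2/L$ in conditional expectation. Induction from the leaves to the root gives
\[ \mathbb E\bigl[2^{-Z}(1+2/L)^{-Q}\bigr]\le(3/4)^M. \]

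For the selected tree, the quantity inside the expectation is at most its sum over all trees. Its expectation is thus at most $2^S(3/4)^M$. Jensen's inequality now gives
\[ \mathbb E[Z]+\log_2(1+2/L)\,\mathbb E[Q]\ge M\log_2(4/3)-S, \]
and $\log_2(1+2/L)\le3/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=\lceil104\,C_0s/\delta\rceil$. If $c_0$ is small enough, then $k\le b$ and $D$ is sufficiently large. Choose the $M=grbk$ hidden positions of the data cliques independently and uniformly, and set all others to $1$. By \eqref{eq:sizes} and $b\ge\delta D/2$,
\[ M\ge\frac{\delta nk}{4C_0}\ge26sn. \]
A round has $2gk$ flips, all of them $d$-flips, and $M$ queries. These operations do not depend on $\pi$. At each query exactly one switch is on, and exactly one of its gates is adjacent to the queried data vertex. By Proposition~\ref{prop:instance}, $x(K_j,i,0)$ is in the cluster of $w_{c,j}$ if $\pi(K_j,i,c)$ is even, and is a singleton otherwise. Hence the correct answers in a round are the parities of all $M$ positions.

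Fix one round and the random string. For each of the at most $2^{sn}$ memory contents at the start of the round, simulate the algorithm through the round, replacing probes by questions as in Proposition~\ref{prop:instance}(4) and never repeating a question. This defines a finite decision tree. If a simulation from an inconsistent memory content neither finishes nor asks a new question, we place a leaf with arbitrary guesses there. The true memory content is a function of $\pi$, so Lemma~\ref{lem:product} applies.

Average its conclusion over the random string. We have $\mathbb E[Z]\le M/3$ and $\log_2(4/3)-1/3>1/13$. The expected number of probes in the round is therefore at least
\begin{equation}\label{eq:round}
\frac L3\Bigl(\frac M{13}-sn\Bigr)\ge\frac{LM}{78}.
\end{equation}
This holds for every round, so $2gk\,t_f+Mt_q\ge LM/78$. Dividing by $2gk$ gives
\[ t_f+\frac{rb}2\,t_q\ge\frac{Lrb}{156}. \]
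Finally, $L\ge b/k=\Omega(d/s)$ and $rb=\Theta(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The adjacency lists of $G$ are obtained from those of $H$ by undoing the flip. To \emph{test} two adjacent vertices for agreement, first check \eqref{eq:ratio} in both directions using the stored degrees. Only if it holds, read and merge their sorted lists. A test takes time linear in the smaller degree.

Step 1 makes $\bigoh{d}$ tests and takes $\bigoh{d^2}$ time. By Lemma~\ref{lem:local}(1), it determines every change to a count $\card{A(x)}$. We keep the old values until the flip is finished, so the heaviness of each vertex is known in both graphs. By Lemma~\ref{lem:local}(2,3), step 3 examines $\bigoh{d^2}$ edges, and these include all changes to the sparsified graph. Queries are passed to the connectivity structure and need no probes.

\emph{The deterministic implementation.} Keep each $A(x)$ in a balanced search tree, and update the trees in step 1. Step 2 is then a traversal of $\bigoh{d^2}$ entries. Using \cite{HdLT01}, step 3 takes $\bigoh{d^2\log^2n}$ amortized time. A connectivity query before and after each edge update detects a split or a merge, which is reported by the endpoints of that edge.

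\emph{The randomized implementation.} Use the structure of \cite{GKKT15}. The retained memory is $\bigoh{n\log^3n}$ bits, and step 3 takes $\bigoh{d^2\log^4n}$ time. The updates passed to the structure do not depend on its random bits. During an operation, cache every list that is read, so that none is probed twice. Every list read will have length $\bigoh{d}$, so it suffices to read $\bigoh{\rho}$ lists.

If $\tau<2\beta$, carry out step 2 by testing each $w\in W$ against all its neighbors. This takes $\bigoh{d^3}$ time and reads $\bigoh{\min\set{n,d^2}}$ lists.

Now let $\tau\ge2\beta$. By Lemma~\ref{lem:local}(1,2), it is enough to fix $F\in\set{G,H}$ and $z\in\set{u,v}$, and to find $A(w)$ for all heavy $w\in A(z)$, working in $F$ throughout. Let $\Delta=\deg z\ge1$. For such $w$ and every $x\in A(w)$, \eqref{eq:ratio} and \eqref{eq:oneside} give
\begin{equation}\label{eq:overlap}
\deg x\le4\Delta,\qquad\card{N(x)\cap A(w)}>(\tau-\beta)\deg w\ge\beta\Delta/2.
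\end{equation}
Maintain a set $U\subseteq R(z)$, initially empty. Call $x$ a \emph{candidate} if $\deg x\le4\Delta$ and $\card{N(x)\cap U}\ge\beta\Delta/4$. Candidates are identified from the stored degrees and the lists of the vertices of $U$. For each $w$ in turn, test $w$ against those of its neighbors that are candidates. If the number that agree equals the stored count $\card{A(w)}$, then $A(w)$ has been found. Otherwise test $w$ against all of its at most $2\Delta$ neighbors, and add $A(w)$ to $U$.

In the second case some $x\in A(w)$ was not a candidate, so by \eqref{eq:overlap} the set $U$ gains more than $\beta\Delta/4$ vertices. By Lemma~\ref{lem:reach}, this happens at most $404/\beta$ times. The set of candidates only grows, and its final size is at most $4\Delta\card U/(\beta\Delta/4)=\bigoh{\Delta}$. Thus $\bigoh{d}$ lists are read. There are $\bigoh{d^2}$ tests, so the time is again $\bigoh{d^3}$.
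\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
A $d$-vertex operation is a sequence of at most $d$ flips, each of which is a $2d$-flip. The upper bound arguments above do not use $d\le n$, so they apply to these flips. The recourse is therefore $\bigoh{d\rho}$, and it is always less than $2n$. The lists of the intermediate graphs can be derived from the current graph and the description of the operation. Each flip reads $\bigoh{\rho}$ lists of length $\bigoh{d}$. With one cache for the whole operation, $\bigoh{\rho'}$ lists are probed.

For the lower bounds, take the grid pattern and let $q=\min\set{g,b}$. Divide the grids into groups of $q$ and discard the leftover ones. At least half remain; call their number $g'$. Within a group, let the $q$ switches with the same index $c$ share one lever. Removing this lever turns them all on, and adding it back turns them all off. Both are $d$-vertex operations. By \eqref{eq:sizes},
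\[ qrb=\min\set{grb,\ b\cdot rb}=\Theta(\rho'). \]
Starting with all switches off, one removal lowers the number of clusters by at least $qra=\Omega(\rho')$.

For the tradeoff, double the value of $k$ used in the proof of Theorem~\ref{thm:lower}, decreasing $c_0$ if necessary. Then $M=g'rbk\ge26sn$ still holds. In a round, remove each lever in turn, ask the queries of its $q$ switches, and add it back. At most one switch per grid is on at any time, so the answers are again the $M$ parities, and \eqref{eq:round} holds unchanged. A round has $2g'k/q$ vertex operations. Hence
\[ t_v+\frac{qrb}2\,t_q\ge\frac{Lqrb}{156}=\Omega(\rho'd/s).\qedhere \]
\end{proof}

\end{document}
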